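# Pivotal Agents in Average-Cost Mean-Field Games: Equilibria and Learning without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete-time games with $N$ agents, mean-field dependent transitions and average cost, without a contraction condition. In this setting a single agent need not be negligible. If the population has several stable states, one agent can change the fractions of time spent in them by an amount that does not vanish as $N\to\infty$. We compute this effect for non-reversible dynamics whose recurrent set consists of hyperbolic fixed points. The formula leads to a corrected equilibrium notion. Every regular limit of symmetric approximate Nash equilibria satisfies it, and the converse holds under a nondegeneracy condition. We then give a two-state game in which symmetric approximate Nash equilibria exist and all of them stay away from every mean-field equilibrium. Finally, we prove that learning an approximate Nash equilibrium of this game from a simulator takes $\Theta(N^2)$ samples.

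## 1. Introduction

We consider large stochastic games in which identical agents interact through the empirical distribution of their states, observe only their own states, and minimize their long-run average costs. Mean-field game theory (Huang et al., 2006; Lasry and Lions, 2007) replaces such a game by a limit in which no agent can affect the population. For learning, the attraction of this limit is that the number of samples needed to solve it does not depend on the number of agents $N$.

Anahtarci, Kariksiz and Saldi (2023) carry out this program for both discounted and average costs, with transitions that depend on the mean-field term. They learn a stationary mean-field equilibrium from a simulator and use it as an approximate Nash equilibrium of the finite-agent game. Their analysis rests on a contraction condition. One might hope that this condition is needed only to find the mean-field equilibrium. Our goal is to determine what happens to the finite-agent game without it. We show that, for the average cost, the mean-field game can then be the wrong limit, and that no algorithm has sample complexity independent of $N$.

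For discounted and finite-horizon costs, the mean-field limit is justified in great generality (Saldi et al., 2018; Lacker, 2020). For the average cost, Biswas (2015), Więcek (2020) and Saldi (2020) obtain approximation results under additional hypotheses, typically that the transitions do not depend on the population. Feleqi (2013) and Arapostathis et al. (2017) prove convergence of decentralized equilibria when the state processes are independent. Tangpi and Zhang (2026) treat open-loop equilibria under displacement monotonicity. The learning results of Guo et al. (2019) and Akbaş et al. (2026) assume contraction.

The closest earlier results are negative. Więcek (2020) gives an average-reward game whose mean-field equilibrium is not an approximate Nash equilibrium. Yardim et al. (2024) show that, for an unstable equilibrium, the approximation deteriorates as the discount factor tends to one. Neither work identifies what replaces the mean-field game. Cardaliaguet and Rainer (2020) obtain other ergodic limits, by means of punishments that require agents to observe each other's histories. Without such monitoring, the classical results say that noise makes individuals negligible (Green, 1980; Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). These concern a fixed horizon or discount factor.

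In this paper, we show that individuals need not be negligible for the average cost, even with stationary policies that use only the agent's own state. A population with several stable states, which we call *phases*, switches between them at rates of order $e^{-NV}$. One agent changes $V$ by order $1/N$, so it changes the rates by a constant factor. Our results are as follows.

1. If one agent uses a policy $\sigma$, its cost converges, along subsequences, to
$$\frac{\sum_k w_k Z_k(\sigma)J_{\mu^k}(\sigma)}{\sum_k w_kZ_k(\sigma)}.$$
Here $J_{\mu^k}$ is the usual mean-field cost in the phase $\mu^k$, and $Z_k$ is built from Feynman–Kac functionals along the paths of least action (Theorem 1).
2. The resulting notion of *pivotal equilibrium* describes the limits of symmetric approximate Nash equilibria (Theorem 2).
3. Coexistence of phases needs no tuning of the model, because the equilibrium condition can force it. We give a game that meets all the hypotheses of Anahtarci et al. (2023) except contraction. For an interval of parameters, every limit of its symmetric approximate Nash equilibria has two coexisting phases and uses an action that is optimal against no mean-field term (Theorem 3).
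4. Learning any approximate Nash equilibrium of this game, symmetric or not, requires order $N^2$ samples. This order also suffices (Theorem 4).

The exponential order of the switching rates is given by the theory of Freidlin and Wentzell (2012). It was applied to mean-field particle systems by Borkar and Sundaresan (2012), and to equilibrium selection among myopic players by Kandori et al. (1993) and Young (1993). A single agent is invisible at that precision. Sharp prefactors for non-reversible dynamics are delicate; see Bouchet and Reygner (2016) and Landim and Seo (2018). We avoid them by comparing the systems with and without the deviating agent path by path, so that the unknown prefactor cancels. Adding one particle is the idea of the cavity method (Mézard et al., 1987). Evaluating a weak perturbation along the optimal escape path is familiar in physics (Smelyanskiy et al., 1997). Our proofs also use the splitting technique of Nummelin (1978), the hole-filling argument of Widman (1971), and the influence inequality of Bourgain et al. (1992).

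Section 2 introduces the model and the new equilibrium notion. Section 3 studies paths of nearly minimal action, and Section 4 computes the cost of a deviating agent. Section 5 treats the limits of approximate Nash equilibria. Sections 6 and 7 contain the two-state game and the learning bounds, and Section 8 concludes. Standard results are collected in the Appendix.

**Notation.** $\mathcal P(\mathsf E)$ is the set of probability measures on $\mathsf E$, and $|\cdot|$ is the $l_1$-norm. For a stochastic matrix $P$, we write $(\mu\otimes P)(y,z)=\mu(y)P(y,z)$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 2. Mean-field games and pivotal equilibria

The state space $\mathsf X$ has $d\ge2$ elements, and the action space $\mathsf A$ is a compact metric space. An agent in state $x$ who takes action $a$ when the population has distribution $\mu$ pays $c(x,a,\mu)$ and moves according to $p(\cdot|x,a,\mu)$. A policy is a map $\pi:\mathsf X\to\mathcal P(\mathsf A)$. The set $\Pi$ of policies is convex and weakly compact. We assume the following throughout.

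**Assumption 1.**

(a) There is $\lambda>0$ such that $p(y|x,a,\mu)\ge\lambda$ for all $y,x,a,\mu$.

(b) The function $p$ is twice differentiable in $\mu$. It is jointly continuous in $(a,\mu)$, and so are these derivatives and the cost $c$.

A *kernel* is a $C^2$ map $\mu\mapsto P_\mu$ into the stochastic matrices with entries at least $\lambda$. Kernels carry the $C^2$ topology. A policy defines the kernel $P^\pi_\mu(x,y)=\int p(y|x,a,\mu)\pi(da|x)$, which is continuous in $\pi$. Let $\nu^\sigma_\mu$ be the invariant distribution of $P^\sigma_\mu$. The average cost of $\sigma$ against a fixed $\mu$ is
$$J_\mu(\sigma)=\sum_x\nu^\sigma_\mu(x)\int c(x,a,\mu)\,\sigma(da|x).$$
A pair $(\pi,\mu)$ is a *mean-field equilibrium* if $\mu P^\pi_\mu=\mu$ and $\pi$ minimizes $J_\mu$.

In the $N$-agent game, each agent chooses a policy in $\Pi$, and $\mu$ is replaced by the empirical distribution $e_t$ of the $N$ states. Given the current states, the agents act and move independently. The joint state is a finite Markov chain with positive transition probabilities. Average costs are therefore stationary expectations, and are continuous in the policies.

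A profile in $\Pi^N$ is a *$\delta$-Nash equilibrium* if no agent can lower its average cost by more than $\delta$ by changing its policy. Let $J^N(\sigma,\pi)$ be the cost of an agent who uses $\sigma$ while all others use $\pi$, and put
$$\mathcal E_N(\pi)=J^N(\pi,\pi)-\min_{\sigma\in\Pi}J^N(\sigma,\pi).$$
Then $(\pi,\dots,\pi)$ is a $\delta$-Nash equilibrium exactly when $\mathcal E_N(\pi)\le\delta$.

For a kernel $P$, let $\Phi(\mu)=\Phi_P(\mu)=\mu P_\mu$. A *$\zeta$-chain* is a sequence with $|\mu_{t+1}-\Phi(\mu_t)|\le\zeta$. A point is *chain recurrent* if it lies on a closed $\zeta$-chain for every $\zeta>0$.

**Definition 1.** A kernel is *regular* if every chain recurrent point of $\Phi$ is a fixed point at which $D\Phi$ has no eigenvalue of modulus one. A policy $\pi$ is regular if $P^\pi$ is.

The derivative is taken along the simplex. A regular kernel has finitely many fixed points $\mu^k$, $k\in F$, all of them interior. The stable ones, indexed by $S\subset F$, are its *phases*. If $\Phi$ is a contraction, the kernel is regular and has one phase. If $d=2$ and $\Phi$ is increasing with hyperbolic fixed points, the kernel is also regular.

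A *step* from $\mu$ to $\mu'$ is a measure $\gamma\in\mathcal P(\mathsf X^2)$ with these marginals. Its *noise* and *action* are
$$\xi=\gamma-\mu\otimes P_\mu,\qquad I(\gamma)=\sum_{y,z}\gamma(y,z)\log\frac{\gamma(y,z)}{\mu(y)P_\mu(y,z)}.$$
Pinsker's inequality gives
$$|\mu'-\Phi(\mu)|^2\le|\xi|^2\le2I(\gamma).\tag{1}$$
The *direct step* from $\mu$ to $\mu'$ is $\mu(y)[P_\mu(y,z)+\mu'(z)-\Phi(\mu)(z)]$ if $|\mu'-\Phi(\mu)|\le\lambda$, and $\mu(y)\mu'(z)$ otherwise. Relative entropy is at most the $\chi^2$-divergence, so the direct step satisfies
$$I(\gamma)\le C|\mu'-\Phi(\mu)|^2.\tag{2}$$

A *path* is a sequence of steps $\gamma_t$ from $\mu_t$ to $\mu_{t+1}$, and its action is $\sum_tI(\gamma_t)$. The *excess* of a finite path is its action minus the infimum of the actions of all finite paths with the same endpoints. For the endpoints $\mu^i,\mu^j$, this infimum is denoted by $V(i,j)$. A finite path between fixed points is made two-sided by letting it rest at its endpoints with zero noise.

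An *instanton* from $i$ to $j$ is a finite list $\Gamma$ of two-sided paths with total action $V(i,j)$, each converging to fixed points as $t\to\pm\infty$. The first path starts at $\mu^i$, the last ends at $\mu^j$, and each starts where the preceding one ends.

We now define the effect of one additional agent. For a step $\gamma$ from $\mu$, put
$$u(\gamma,x)=\sum_{y,z}\gamma(y,z)\,D_\mu\log P_\mu(y,z)[\delta_x-\mu].\tag{3}$$
This vanishes when $\gamma=\mu\otimes P_\mu$, so $|u(\gamma,x)|\le C|\xi|$. Given a two-sided path $\gamma$ and a kernel $Q$, let $(x_t)_{t\in\mathbb Z}$ be the Markov chain with transition matrices $Q_{\mu_t}$. Since $Q\ge\lambda$, this chain exists, is unique in law, and forgets its past at a uniform geometric rate. Define
$$Z_\gamma(Q)=\mathbb E\exp\sum_{t\in\mathbb Z}u(\gamma_t,x_t),\qquad Z_\Gamma(Q)=\prod_{\gamma\in\Gamma}Z_\gamma(Q).\tag{4}$$
Lemma 2 shows that instantons exist and that these sums converge.

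A *tree rooted at $k\in S$* gives each $i\in S\setminus\{k\}$ one outgoing edge $(i,j)$ with $j\in S$, and has no cycles. It is *optimal* if it minimizes $\sum V(i,j)$ among all trees with all roots. The set $G$ of roots of optimal trees is the set of *ground phases*. For $k\in G$, let $\mathcal Z_k\subset C(\Pi)$ be the closed convex hull of the functions
$$\sigma\mapsto\prod_{(i,j)}Z_{\Gamma_{ij}}(P^\sigma),$$
where the product runs over an optimal tree rooted at $k$ and $\Gamma_{ij}$ is an instanton from $i$ to $j$.

**Definition 2.** Let $\pi$ be regular, and form the objects above for $P=P^\pi$. A *limit cost* of $\pi$ is a function
$$\mathcal J(\sigma)=\sum_{k\in G}q_k(\sigma)J_{\mu^k}(\sigma),\qquad q_k(\sigma)=\frac{w_kZ_k(\sigma)}{\sum_{l\in G}w_lZ_l(\sigma)},\tag{5}$$
with $w\in\mathcal P(G)$ and $Z_k\in\mathcal Z_k$. The policy $\pi$ is a *pivotal equilibrium* if it minimizes one of its limit costs.

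**Example 1.** Formula (5) can be checked in a reversible model. Let $\mathsf X=\{-1,1\}$, let $m$ be the mean of $\mu$, and let $p(y|x,a,\mu)\propto e^{y(a+\beta m)}$ with $\beta>1$. Suppose that one agent always plays $a$ and the others play $0$. The phases have means $\pm m_*$, where $m_*=\tanh\beta m_*>0$.

Two consecutive configurations have stationary weight $\exp(\beta Nmm'+a(x+x'))$, where $x,x'$ are the states of the deviating agent. Hence the odds of the two phases converge to
$$\cosh^2(a+\beta m_*)\,/\cosh^2(a-\beta m_*).$$
The uphill parts of the instantons are reversed orbits of $\Phi$. Along them $u(\gamma_t,x)=\beta(m_{t+1}-m_{t-1})(x-m_t)$, and (4) telescopes to give the same odds.

## 3. Paths of nearly minimal action

In this section, we show that a nearly optimal path has summable noise, however long it stays near unstable fixed points. This is what keeps the effect of one agent finite. For a path or a chain, $d_t$ denotes the distance from $\mu_t$ to the set of fixed points.

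**Lemma 1.** Let $P^*$ be regular. There are $r,\zeta_0,C>0$, $\vartheta\in(0,1)$ and a neighbourhood $\mathcal U$ of $P^*$ such that the following hold for all $P\in\mathcal U$.

(a) $P$ is regular. Its fixed points depend continuously on $P$ and keep their stability type. Call a time $t$ *exceptional* unless $\mu_t$ and $\mu_{t+1}$ lie within $r$ of the same fixed point. Then a $\zeta_0$-chain has at most $C$ exceptional times.

(b) Consider a path with $T$ steps and excess $\eta$. Let $E$ consist of $0$, $T$ and its exceptional times. Then $|E|\le C(1+\eta)$, and for $L\ge1$,
$$\sum_{t:\ \operatorname{dist}(t,E)\ge L}(d_t^2+|\xi_t|^2)\le C(\vartheta^L+\eta).\tag{6}$$

(c) For such a path and $0<s\le1/2$, at most $C\log(1/s)+C\eta/s^2$ times have $d_t>s$. If $\eta\le1$, then
$$\sum_{t:\ \operatorname{dist}(t,E)\ge L}|\xi_t|\le C\vartheta^{L/2}+C\sqrt{T\eta}.$$

(d) For $0<\eta\le1/2$, any two measures are joined by a path with excess at most $\eta$ and at most $C\log(1/\eta)$ steps.

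*Proof.* Let $A_k$ be the derivative of $\Phi_{P^*}$ at its $k$-th fixed point. By hyperbolicity, a bounded two-sided sequence $z$ is the convolution of $(z_{t+1}-A_kz_t)_t$ with an exponentially decaying sequence of matrices. Thus
$$\|z\|_{l_q}\le C_0\|(z_{t+1}-A_kz_t)_t\|_{l_q},\qquad q=2,\infty.\tag{7}$$
Fix a small $b\le1/(2C_0)$, depending only on the matrices $A_k$. The fixed points persist by the implicit function theorem. Choose $r$ and $\mathcal U$ so that
$$|\Phi_P(\mu^k+z)-\mu^k-A_kz|\le b|z|\qquad\text{for }|z|\le r,\tag{8}$$
and so that each of these balls, and its image, stays away from the other balls.

(a) For some $\zeta_0>0$, no closed $3\zeta_0$-chain of $\Phi_{P^*}$ contains a point at distance at least $r/2$ from its fixed points. Otherwise a limit of such points would be chain recurrent. Shrink $\mathcal U$ so that $\Phi$ changes by at most $\zeta_0$ and the fixed points by at most $r/2$.

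The points of a $\zeta_0$-chain of $\Phi_P$ that lie outside the balls are then more than $\zeta_0$ apart, so their number is bounded. For small $\zeta_0$, the chain cannot jump from one ball to another. This bounds the number of exceptional times.

A closed $\zeta$-chain with $\zeta\le\zeta_0$ can be repeated indefinitely, so it lies in one ball. By (7) and (8), it lies within $2C_0\zeta$ of the centre. Hence $P$ is regular.

(b) By (2), the action is at most $C+\eta$. By (1), at most $C(1+\eta)$ steps have $|\xi_t|>\zeta_0$. Applying (a) between these steps bounds $|E|$.

Call a maximal time interval spent in one ball a *stretch*. Let $[s,s']$ be a stretch with excess $\eta'$, and put $z_t=\mu_t-\mu^k$. For $[a,a']\subset[s,s']$, comparison with the direct step from $\mu_a$ to $\mu_{a'}$ gives
$$\sum_{t=a}^{a'-1}|\xi_t|^2\le C(|z_a|^2+|z_{a'}|^2+\eta').$$
Apply (7) to $z$, restricted to $[a,a']$ and extended by zero. Since $|z_{t+1}-A_kz_t|\le b|z_t|+|\xi_t|$, the same bound holds for $\sum_{t=a}^{a'}|z_t|^2$.

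Put $H_l=\sum_{t=s+l}^{s'-l}|z_t|^2$. We have shown that
$$H_l\le C(H_l-H_{l+1})+C\eta',\qquad H_0\le C(1+\eta').$$
Thus $H_{l+1}\le\vartheta H_l+\eta'$ with $\vartheta=1-1/C$, and $H_l\le C(\vartheta^l+\eta')$. The corresponding sum of $|\xi_t|^2$ obeys the same bound. There are at most $C(1+\eta)$ stretches, and their excesses sum to at most $\eta$. This proves (6).

(c) For the first claim, take the least $L$ with $\vartheta^L\le s^2$. Count separately the times within $L$ of $E$, and apply (6) to the others.

For the second, note that at most $C$ times are at distance exactly $l$ from $E$. If $\vartheta^l>\eta$, they contribute at most $C\vartheta^{l/2}$ by (6). The remaining times have $\sum|\xi_t|^2\le C\eta$, and we apply the Cauchy–Schwarz inequality.

(d) Take a path with excess at most $\eta$, and the least $L$ with $\vartheta^L\le\eta$. In each stretch, replace the part at distance at least $L$ from $E$ by one direct step. The new path has at most $CL$ steps. By (2) and (6), its excess is at most $C\eta$. Now rescale $\eta$. ∎

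**Lemma 2.** In the setting of Lemma 1, fix two phases $i\ne j$.

(a) Every instanton from $i$ to $j$, and every finite path from $\mu^i$ to $\mu^j$ with $T\eta\le1$, satisfies
$$\sum_t|\xi_t|\le C,\qquad C^{-1}\le Z(Q)\le C,\qquad |Z(Q)-Z(Q')|\le C\|Q-Q'\|_\infty.$$

(b) Let $P_n\to P\in\mathcal U$. Then $V_n(i,j)\to V(i,j)$. Let $\gamma^n$ be $P_n$-instantons from $i$ to $j$, or finite $P_n$-paths between these phases with $T_n\eta_n\to0$. Then there is a $P$-instanton $\Gamma$ such that, along a subsequence, $Z_{\gamma^n}\to Z_\Gamma$ uniformly on compact sets of kernels.

*Proof.* We begin with finite paths. The first two bounds in (a) follow from Lemma 1(b),(c). The chains driven by $Q$ and $Q'$ can be coupled so that $\mathbb P(x_t\ne x'_t)\le C\|Q-Q'\|_\infty$ for all $t$. This gives the third bound.

For (b), pass to a subsequence along which the sets $E$ split into a fixed number of groups, with bounded diameters and diverging mutual distances. Centre $\gamma^n$ at each group in turn. Along a further subsequence, the centred paths converge termwise to two-sided paths, which form a list $\Gamma$. Between consecutive groups, $\gamma^n$ stays in one ball. By (6), the limit paths therefore converge to fixed points and link $\mu^i$ to $\mu^j$.

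By Fatou's lemma, the action of $\Gamma$ is at most $\liminf V_n(i,j)$. It is at least $V(i,j)$, because its paths can be truncated and joined by direct steps of arbitrarily small action. Also $\limsup V_n(i,j)\le V(i,j)$, because a nearly optimal $P$-path can be completed by two short direct steps. So $\Gamma$ is an instanton. Paths with $T_n\eta_n\to0$ exist by Lemma 1(d), and hence $V_n(i,j)\to V(i,j)$.

Outside windows of radius $L$ around the groups, $\sum_t\max_x|u(\gamma^n_t,x)|\le C\vartheta^{L/2}+o(1)$ by Lemma 1(c). By geometric forgetting, the restrictions of $(x_t)$ to these windows converge jointly in law. The limits are independent, and each is the restriction of the chain attached to the corresponding path of $\Gamma$. Letting $n\to\infty$ and then $L\to\infty$ gives $Z_{\gamma^n}(Q)\to Z_\Gamma(Q)$. By (a), the convergence is uniform on compact sets.

Now let $\Gamma$ be any instanton. Each of its finite segments has zero excess, so by (6) its paths approach their limits exponentially fast, with exponentially small noise. Truncate each path to $[-L,L]$, and use direct steps to join the pieces to each other and to $\mu^i,\mu^j$. The resulting finite paths have $T\eta\to0$ as $L\to\infty$. By the same window argument, their functionals converge to $Z_\Gamma$. This convergence is uniform in $Q$, since the paths agree with $\Gamma$ on growing windows. Both claims for instantons now follow from those for finite paths. ∎

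## 4. Average cost of a deviating agent

In this section, we prove that (5) describes the limit of $J^N$. Let $\pi_N\to\pi$ with $\pi$ regular, and put $n=N-1$. One *tagged* agent uses $\sigma$, and the other $n$ agents use $\pi_N$. Write $Q=P^\sigma$ and $P=P^{\pi_N}$. Until we pass to the limit, $\mu^k,I,u,V$ refer to $P$. All estimates hold for large $n$, uniformly in $\sigma$. We use the scales
$$\rho=(\log n)^{1/4}n^{-1/2},\qquad\rho_1=n^{-1/2}\log n,\qquad T_0=n^{1/10},\qquad T_1=n^{1/5}.$$

Let $x_t$ be the state of the tagged agent. Let $\mu_t$ and $\gamma_t$ be the empirical distributions of the states and the transitions of the others. They are *lattice* measures, meaning that their entries lie in $n^{-1}\mathbb Z$. Given $(x_t,\mu_t)=(x,\mu)$, the others move according to $P_e$, where $e=\mu+(\delta_x-\mu)/N$. The tagged agent moves independently according to $Q_e=Q_\mu(1+O(1/n))$.

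In the *reference system*, the tagged agent is absent and the others move according to $P_\mu$. Let $K_x(\gamma)$ and $K(\gamma)$ be the probabilities of the step $\gamma$ in the actual and reference systems. Taylor's formula gives
$$\frac{K_x(\gamma)}{K(\gamma)}=\exp\Big(n\sum_{y,z}\gamma(y,z)\log\frac{P_e(y,z)}{P_\mu(y,z)}\Big)=\exp\big(u(\gamma,x)+O(1/n)\big).\tag{9}$$
This ratio is bounded above and below. So the estimates of Lemma 7 in the Appendix hold in both systems, up to constant factors. Lemmas 3 and 4 use no more of (9) than this, and apply to both systems.

Let $K_x(\mu,\mu')$ be the probability of moving from $\mu$ to $\mu'$. Fix $R\ge1$, and let $\mu,\mu'$ be lattice points within $R\rho$ of the same fixed point. Then
$$K_x(\mu,\mu')\ge n^{-(d-1)/2}e^{-C_R\sqrt{\log n}}.\tag{10}$$
Indeed, at least $cn^{(d-1)^2/2}$ lattice steps from $\mu$ to $\mu'$ lie within $n^{-1/2}$ of the direct step. Each has action $O(\rho^2)$, and so has probability at least $cn^{-d(d-1)/2}e^{-C_Rn\rho^2}$.

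Let $B_k$ be the set of lattice points within $R\rho$ of $\mu^k$, with $R$ chosen in the next proof. After a step from $\mu\in B_k$ to $\mu'\in B_k$ with $k\in S$, toss a coin with success probability $\kappa/(|B_k|K_x(\mu,\mu'))$. In the reference system, use $K$ in place of $K_x$. By (10), we can take the same $\kappa=e^{-C\sqrt{\log n}}$ in both systems and keep these probabilities below $1/2$.

A success is a *renewal of type $k$*. At such a time, $\mu_t$ is uniform on $B_k$ and independent of $x_t$ and the earlier states. Let $\tau\ge1$ be the time of the first renewal.

**Lemma 3.** The set $S$ is nonempty, and $\mathbb P(\tau\ge l)\le2e^{-2l/T_0}$ for every initial state and every $l$.

*Proof.* Near $\mu^k$, split $z=\mu-\mu^k$ into its stable and unstable components for $A_k$. Choose norms in which $A_k$ strictly contracts the first and strictly expands the second. Put $g(z)=\|z^u\|-\|z^s\|$. If $b$ in (8) is small enough, then within the ball
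$$g(z_{t+1})\ge g(z_t)+c|z_t|-C|\xi_t|.\tag{11}$$

Call a step *quiet* if $|\xi_t|\le\rho$. Choose $R$ so large that a quiet step from a point of the ball outside $B_k$ increases $g$ by at least $c(|g(z_t)|+\rho)$. Since $g$ is bounded, there can be at most $C\log n$ consecutive steps of this kind.

For unstable $k$, call a step from $B_k$ a *kick* if it ends within $R'\rho$ of $\mu^k$, at a point where $g$ exceeds its maximum over $B_k$. For a large constant $R'$, a kick has probability at least $e^{-C\sqrt{\log n}}$ by (10).

Until the first visit to $\bigcup_{k\in S}B_k$, require a kick whenever the population is in $B_k$ with $k$ unstable, and a quiet step otherwise. Such a trajectory is a $\zeta_0$-chain, so it has at most $C$ exceptional times. After a kick, $g$ increases until the ball is left. Each stretch therefore contains at most one kick and lasts at most $C\log n$ steps. It follows that the trajectory reaches $\bigcup_{k\in S}B_k$ within $C\log n$ steps, using at most $C$ kicks.

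A step is quiet with conditional probability at least $1-Ce^{-c\sqrt{\log n}}$. From $B_k$ with $k\in S$, the next step is a renewal with probability $\kappa$. Thus $\mathbb P(\tau\le C\log n)\ge e^{-C\sqrt{\log n}}$ from every state. The claim follows from the Markov property. ∎

A *cycle* is the path from one renewal to the next. For $i\ne j$, let $E_{ij}$ be the event that a cycle starting with type $i$ ends with type $j$. Such a cycle is *good* if $\tau\le T_1$ and its action is at most $V(i,j)+n^{-1/2}$.

**Lemma 4.** Uniformly in the initial state of the tagged agent,
$$\mathbb P(E_{ij})=e^{-nV(i,j)+O(\log^3n)},\qquad\mathbb P(\text{the cycle is good}\mid E_{ij})\to1.$$

*Proof.* Write $V=V(i,j)$. By Lemma 1(d), some path from $\mu^i$ to $\mu^j$ has $O(\log n)$ steps and action at most $V+1/n$. Round it to a lattice path as in Lemma 7. This changes the action of each step by $O(n^{-1}\log n)$. The cycle starts at the right point with probability at least $n^{-d}$. Each coin on the way fails with probability at least $1/2$, and a renewal then follows with probability $\kappa$. Hence
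$$\mathbb P(E_{ij})\ge e^{-nV-C\log^2n}.\tag{12}$$

There are at most $e^{CT_1\log n}$ lattice paths with at most $T_1$ steps. Those with action above $V+n^{-1/2}$ have total probability at most $e^{-nV-\sqrt n+CT_1\log n}$. This is negligible compared with (12).

To treat long cycles, we erase loops. For $k\in F$, let $D_k$ be the ball of radius $\rho_1$ around $\mu^k$. Start with $k_0=i$ and $a_0=0$. Let $b_m$ be the last time up to $\tau$ at which the population is in $D_{k_m}$. If $b_m<\tau$, let $a_{m+1}$ be the next time at which it is in one of these balls, and call that ball $D_{k_{m+1}}$. The $k_m$ are distinct, and the last of them is $j$. This cuts the cycle into at most $|F|$ *loops* $[a_m,b_m]$, separated by *bridges* $[b_m,a_{m+1}]$.

Suppose that the bridges have total length $\ell$ and total action $I$. Join them to each other and to $\mu^i,\mu^j$ by direct steps. The resulting path has excess at most $I-V+C\rho_1^2$. At least $\ell-|F|$ of its times have $d_t>\rho_1$. By Lemma 1(c),
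$$nI\ge nV+c\ell\log^2n-C\log^3n.$$

There are at most $e^{C\ell\log n}$ lists of bridges with total length $\ell$. No renewal occurs strictly inside a loop. By the Markov property and Lemma 3, a given list of bridges with given loop lengths $l_m$ has probability at most $C^\ell e^{-nI}\prod_m2e^{-2l_m/T_0}$. Summing, we obtain
$$\mathbb E[e^{\tau/T_0};E_{ij}]\le(CT_0)^{|F|}e^{-nV+C\log^3n}\sum_{\ell\ge1}e^{C\ell\log n-c\ell\log^2n}\le e^{-nV+C\log^3n}.$$
This gives the upper bound on $\mathbb P(E_{ij})$. Since $T_1/T_0=n^{1/10}$, it also shows that cycles with $\tau>T_1$ are negligible compared with (12). ∎

We can now prove the main result of this section.

**Theorem 1.** Let $\pi_N\to\pi$, where $\pi$ is regular.

(a) Every subsequence has a further subsequence along which $J^N(\cdot,\pi_N)$ converges uniformly on $\Pi$ to a limit cost (5) of $\pi$. Along it, the stationary law of $e_t$ converges to $\sum_kq_k(\sigma)\delta_{\mu^k}$, uniformly in the policy $\sigma$ of the tagged agent.

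(b) Let $\tilde J^N$ be the cost under a transition probability $\tilde p_N$ with $\|\tilde p_N-p\|_\infty\le h/N$, where $h\le1$. Then
$$\limsup_N\ \sup_\sigma|\tilde J^N(\sigma,\pi_N)-J^N(\sigma,\pi_N)|\le Ch,$$
with $C$ locally uniform in $\pi$.

*Proof.* Let $\mathbb P_{k,x}$ be the law of a cycle that starts with type $k$ and tagged state $x$. Let $\mathbb P^0_k$ be the corresponding reference law, and put $\bar\tau_k=\mathbb E^0_k\tau$. By Lemma 3, $1\le\bar\tau_k\le CT_0$.

*Step 1: comparison of cycles.* Steps with $|\xi|>\rho_1$ have total probability at most $Ce^{-c\log^2n}$. By (9) and (10), it follows that $K_x(\mu,\mu')/K(\mu,\mu')=1+O(\rho_1)$ for $\mu,\mu'\in B_k$. The probabilities of both coin outcomes therefore agree in the two systems up to the same factor. Since $T_1\rho_1\to0$, we have, uniformly over cycles with $\tau\le T_1$,
$$\mathbb P_{k,x_0}(\gamma,x_1,\dots,x_\tau)=(1+o(1))\,\mathbb P^0_k(\gamma)\prod_{t<\tau}Q_{\mu_t}(x_t,x_{t+1})\,e^{u(\gamma_t,x_t)}.\tag{13}$$

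*Step 2: cycles within one phase.* Call a cycle *typical* if $\tau\le T_1$ and all $|\xi_t|\le\rho_1$. In both systems, the other cycles have probability at most $e^{-c\log^2n}$. By Lemma 3, they contribute $o(1)$ to the expected length.

By (11), a typical cycle that starts with type $k$ stays within $C\rho_1$ of $\mu^k$. So it ends with type $k$, and (13) holds with $u=0$ and with $Q_{\mu^k}$ in place of $Q_{\mu_t}$.

The type and the tagged state at successive renewals form an irreducible Markov chain. Let $\phi(k,x)$ be its invariant law. The flow into type $k$ from other types equals the flow out, which is $o(\phi(k))$. Hence
$$\phi(\cdot|k)=\phi(\cdot|k)\,\mathbb E^0_k\big[(Q_{\mu^k})^\tau\big]+o(1).$$
The matrix on the right has entries at least $\lambda$ and preserves $\nu^\sigma_{\mu^k}$. Thus $\phi(\cdot|k)=(1+o(1))\nu^\sigma_{\mu^k}$.

A cycle with this initial law has expected length $\bar\tau_k(1+o(1))$ and expected cost $\bar\tau_k(J_{\mu^k}(\sigma)+o(1))$. The Markov renewal reward theorem gives
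$$J^N(\sigma,\pi_N)=\frac{\sum_k\phi(k)\bar\tau_kJ_{\mu^k}(\sigma)}{\sum_k\phi(k)\bar\tau_k}+o(1).\tag{14}$$

*Step 3: cycles between phases.* For $i\ne j$, put $R_{ij}=\sum_x\phi(x|i)\mathbb P_{i,x}(E_{ij})$ and $R^0_{ij}=\mathbb P^0_i(E_{ij})$. By Lemma 4, both may be restricted to good cycles, at the price of a factor $1+o(1)$.

Complete a good cycle $\gamma$ by two direct steps to a path $\bar\gamma$ from $\mu^i$ to $\mu^j$. This path has at most $T_1+2$ steps and excess $O(n^{-1/2})$, so Lemma 2 applies. The two added steps have $u=O(\rho)$. In the chain defining $Z_{\bar\gamma}(Q)$, the state at the start of $\gamma$ has law $\nu^\sigma_{\mu^i}$. Summing (13) therefore gives
$$R_{ij}=(1+o(1))R^0_{ij}Z^n_{ij}(\sigma),\qquad Z^n_{ij}(\sigma)=\mathbb E^0_i\big[Z_{\bar\gamma}(P^\sigma)\mid E_{ij},\text{ good}\big].\tag{15}$$
By Lemma 2(a), the functions $Z^n_{ij}$ are equicontinuous and bounded above and below. By Lemma 2(b), every limit of them lies in the closed convex hull of the functions $\sigma\mapsto Z_\Gamma(P^\sigma)$, where $\Gamma$ runs over the instantons of $P^\pi$ from $i$ to $j$.

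*Step 4: trees.* The vector $(\phi(k))_k$ balances the flows $\phi(i)R_{ij}$. By Lemma 8 and (15), $\phi(k)\bar\tau_k$ is proportional to
$$(1+o(1))\sum_{\mathcal T\text{ rooted at }k}\omega_n(\mathcal T)\prod_{(i,j)\in\mathcal T}Z^n_{ij}(\sigma).$$
Here $\omega_n$ is the probability vector on rooted trees proportional to $\bar\tau_k\prod_{(i,j)\in\mathcal T}R^0_{ij}$. It does not depend on $\sigma$. By Lemmas 4 and 2(b), it concentrates on the optimal trees of $P^\pi$.

Pass to a subsequence along which $\omega_n$ and all $Z^n_{ij}$ converge. Then (14) converges uniformly to a function of the form (5). The subsequence does not depend on $c$. Taking for $c$ a function of $\mu$ alone identifies the limit law of $e_t$, which completes the proof of (a).

For (b), the matrix $P_e$ becomes $P_e+\Delta$, where $\Delta$ has zero row sums and entries of size at most $h/N$. The exponent in (9) changes by
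$$n\sum_{y,z}(\gamma-\mu\otimes P_e)(y,z)\frac{\Delta(y,z)}{P_e(y,z)}+O(1/n)=O(h|\xi|+1/n).$$
Lemmas 3 and 4 and Steps 1 and 2 remain valid, with this term added to $u$ and with the same reference system. Good cycles have $\sum_t|\xi_t|\le C$, so each $R_{ij}$ changes by a factor $e^{O(h)+o(1)}$. The claim follows from Lemma 8 and (14). ∎

## 5. Limits of approximate Nash equilibria

In this section, we relate pivotal equilibria to the finite-agent game. The converse direction needs the following condition.

**Definition 3.** A regular policy $\pi$ is *nondegenerate* if each $\mathcal Z_k$ is a singleton and every neighbourhood of $\pi$ contains a continuous family $(\pi^s)_{s\in\mathcal P(G)}$ such that the ground phases of $\pi^s$ lie in the support of $s$.

The first requirement holds if each ground phase has one optimal tree and its instantons are unique up to time shifts and paths of zero action. For two ground phases, the second says that either can be made the only one by an arbitrarily small change of policy.

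**Theorem 2.** Let $\pi$ be regular.

(a) If $\pi_N\to\pi$ and $\mathcal E_N(\pi_N)\to0$ along a subsequence, then $\pi$ is a pivotal equilibrium.

(b) If $\pi$ is a nondegenerate pivotal equilibrium, then there are $\pi_N\to\pi$ with $\mathcal E_N(\pi_N)\to0$.

(c) If $\pi$ has a single ground phase $\mu^k$, then $\mathcal E_N(\pi)\to0$ if and only if $(\pi,\mu^k)$ is a mean-field equilibrium.

(d) If every policy is regular and every limit cost has a unique minimizer, then there are $\pi_N$ with $\mathcal E_N(\pi_N)\to0$.

*Proof.* By Theorem 1, along a further subsequence $\mathcal E_N(\pi_N)\to\mathcal J(\pi)-\min\mathcal J$ for some limit cost $\mathcal J$. This proves (a). With a single ground phase, the only limit cost is $J_{\mu^k}$, which proves (c).

(b) Let $\pi$ minimize the limit cost $\mathcal J$, with weights $q_k(\cdot)$. Take a family $(\pi^s)$ in a small neighbourhood of $\pi$. Its members are regular by Lemma 1. Suppose that all agents use $\pi^s$. Let $M^N_k(s)$ be the stationary probability that $e_t$ is within $r$ of $\mu^k$, normalized so that $M^N(s)\in\mathcal P(G)$. This is continuous in $s$. By Theorem 1 and compactness,
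$$\max_{k\in G}\ \max_{s:\,s_k=0}M^N_k(s)\to0.$$

Fix $\bar q$ in the interior of $\mathcal P(G)$. For large $N$, every $s$ has an index $k$ with $s_k>0$ and $M^N_k(s)\ge\bar q_k$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the closed sets $\{M^N_k\ge\bar q_k\}$ have a common point. At this point $M^N(s)=\bar q$.

Let the neighbourhood shrink and let $\bar q\to q(\pi)$, both slowly with $N$. We obtain $\pi_N\to\pi$ whose phase probabilities converge to $q(\pi)$. Since each $\mathcal Z_k$ is a singleton, these probabilities determine $w$ in (5). Hence $J^N(\cdot,\pi_N)\to\mathcal J$ uniformly, and $\mathcal E_N(\pi_N)\to0$.

(d) Consider the map that sends a policy $\pi'$ to the closed convex hull of the minimizers of $J^N(\cdot,\pi')$. It is upper hemicontinuous with compact convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $\pi_N$.

Take any subsequence along which $\pi_N$ converges and $J^N(\cdot,\pi_N)$ converges uniformly to a limit cost. Let $\sigma_*$ be the minimizer of this cost. The minimizers of $J^N(\cdot,\pi_N)$ eventually lie in any given closed convex neighbourhood of $\sigma_*$, and then so does $\pi_N$. Thus $\pi_N\to\sigma_*$ and $\mathcal E_N(\pi_N)\to0$. Every subsequence contains such a subsequence, so the proof is complete. ∎

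## 6. A game whose equilibria are not mean-field equilibria

In this section, we show that the equilibrium condition can force two phases to coexist. Let $\mathsf X=\{-1,1\}$ and $\mathsf A=[-1,1]^2$, and let $m$ be the mean of $\mu$. Put $f(m)=\frac12\tanh4m$ and
$$p_\theta(y|x,(a,b),\mu)=\frac12+\frac y2\big[f(m)+\varepsilon^2(a+b+2x+\theta)\big],\qquad c=(a+m)^2+b^2+\frac{1-m}{\varepsilon}.\tag{16}$$
Here $\varepsilon>0$ is small and fixed, and $\theta\in\Theta=[-0.1,0.1]$. In the proofs we allow $|\theta|\le1$.

The function $f$ has an unstable fixed point $0$ and stable fixed points $\pm m_*$, where $0.478<m_*<0.479$. So the kernel obtained for $\varepsilon=0$ is regular. By Lemma 1, for small $\varepsilon$ every policy is regular, and has two phases with means $m_\pm=\pm m_*+O(\varepsilon^2)$. Assumption 1 holds with $\lambda=1/5$. The Lipschitz, strong convexity and minorization conditions of Anahtarci et al. (2023) hold as well.

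The cost does not depend on the agent's own state. Against any mean-field term, the only optimal action is therefore $(a,b)=(-m,0)$. In particular, every mean-field equilibrium has $b=0$.

Our first lemma concerns arbitrary profiles $\boldsymbol\pi\in\Pi^N$. Let $s_i(x)$ be the mean of $a+b$ under the policy of agent $i$ in state $x$. Let $m_t$ be the mean of the $N$ states, and let $W(\boldsymbol\pi,\theta)$ be the stationary probability that $m_t>0$. Write $\operatorname{logit}W=\log(W/(1-W))$.

**Lemma 5.** For small $\varepsilon$ there is $c_1>0$ such that, for large $N$ and uniformly over profiles, the following hold.

(a) In stationarity, $\mathbb E\big||m_t|-m_*\big|\le8\varepsilon^2$.

(b) If $\theta<\theta'$, then $\operatorname{logit}W(\boldsymbol\pi,\theta')-\operatorname{logit}W(\boldsymbol\pi,\theta)\ge c_1N(\theta'-\theta)$.

(c) If $s_i(x)+\theta\le-1/4$ for all $i,x$, then $W=o(1)$. If $s_i(x)+\theta\ge1/4$ for all $i,x$, then $W=1-o(1)$.

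*Proof.* Take independent uniform variables $U_{i,t}$. Set $x_i(t+1)=1$ exactly when $U_{i,t}$ exceeds the probability that agent $i$ moves to $-1$. Since $s_i(x)+2x$ is nondecreasing in $x$, the next configuration is nondecreasing in the current configuration, the uniform variables, and the numbers $s_i(x)+\theta$.

Assume $5\varepsilon^2\le10^{-3}$, so that the conditional mean of $m_{t+1}$ is within $10^{-3}$ of $f(m_t)$. Call $\{|m|\ge0.4\}$ the *core*. On $[0.39,1]$ we have $f>0.457$ and $f'<1/3$. By Hoeffding's inequality, $m_t\ge0.39$ is followed by $m_{t+1}\ge0.4$, except with probability $e^{-10^{-3}N}$. The negative side is symmetric.

If $m_t\ge0$, comparison with a binomial distribution shows that $m_{t+1}\ge0.01$ with probability at least $e^{-10^{-4}N}$. On $[0.01,0.4]$ we have $f(m)\ge1.15m$. By the law of large numbers, the core is then reached in a bounded number of steps, with probability tending to one. So the expected time to reach the core from any state is at most $Ce^{10^{-4}N}$.

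Start with all agents in state $-1$. Decomposing by the last exit from the core gives $\mathbb P(|m_t|<0.4)\le e^{-cN}$ for all $t$, and hence also in stationarity. Part (a) now follows from
$$\mathbb E\big||m_{t+1}|-m_*\big|\le\tfrac13\,\mathbb E\big||m_t|-m_*\big|+5\varepsilon^2+o(1).$$

For (b), consider the increasing event $H=\{m_T>0\}$. Let $\operatorname{Inf}_{i,t}$ be the probability that its occurrence changes when $x_i(t+1)$ is forced from $-1$ to $1$. Run the two resulting copies with the same uniform variables.

Except with probability $e^{-cN}$, both copies stay on the same side, with $|m|\ge0.39$, for the next $N$ steps. While they do, the expected number of agents on which they differ is multiplied at each step by at most $1/3+4\varepsilon^2\le1/2$. So, except with a further probability $2^{-N}$, they coalesce within these $N$ steps. Their signs then agree at every time, which shows that $\operatorname{Inf}_{i,t}\le e^{-cN}$.

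Conditionally on all other variables, the probability of $H$ is affine in the threshold for $U_{i,t}$. Summing the derivatives and applying Lemma 9, we get
$$\frac{d}{d\theta}\mathbb P(H)=\frac{\varepsilon^2}{2}\sum_{i,t}\operatorname{Inf}_{i,t}\ge c_1N\,\mathbb P(H)(1-\mathbb P(H)).$$
Integrating and letting $T\to\infty$ proves (b).

Finally, the profile with $s_i\equiv0$ has $W=1/2+o(1)$ at $\theta=0$, by symmetry. Part (c) follows from (b) and monotone comparison with this profile at $\theta=\mp1/4$. ∎

A policy $\sigma$ affects the dynamics only through the two numbers $v(x)=\varepsilon^2(s(x)+2x+\theta)$. We therefore regard $Z_\Gamma$ as a function of $v\in\mathbb R^2$, evaluated at the kernel $Q_\mu(x,y)=\frac12+\frac y2(f(m)+v(x))$. Write $\partial_x$ for the derivative in $v(x)$, and put $\partial=\partial_1+\partial_{-1}$.

**Lemma 6.** There are $c,C>0$, independent of small $\varepsilon$, of $\theta$ and of $\pi$, with the following property. At every $v$ arising from a policy, all functions $Z_\pm\in\mathcal Z_\pm$ lie between $c$ and $C$, have first and second derivatives bounded by $C$, and satisfy $\partial Z_+\ge c$ and $\partial Z_-\le-c$.

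*Proof.* Allow $v$ to be complex, with $|v(\pm1)|\le0.1$. By induction, any product of the matrices $Q_{\mu_t}$ has entries $\frac12+\frac y2h(x)$ with $|h|\le1$. Its absolute row sums are thus at most $2$.

Write $u_t=u(\gamma_t,\cdot)$, and expand (4) using $e^{u_t}=1+(e^{u_t}-1)$. This shows that $Z_\Gamma$ extends holomorphically to these $v$ and is bounded by $\prod_t(1+2\|e^{u_t}-1\|_\infty)$. By Lemma 2(a), this product is at most $C$, and $Z_\Gamma\ge c$ for real $v$. Cauchy's estimates bound the derivatives. By Montel's theorem, all the asserted inequalities pass to closed convex hulls.

It remains to bound $\partial Z_\Gamma$ from below for instantons from $-$ to $+$, the other direction being symmetric. First let $\varepsilon=0$. Then (3) becomes
$$u(\gamma_t,x)=(x-m_t)\psi_t,\qquad\psi_t=f'(m_t)\,\frac{m_{t+1}-f(m_t)}{1-f(m_t)^2}.$$
For constant $v$, the states $x_t$ are independent, with means $f(m_{t-1})+v$. Summing over all paths of $\Gamma$, we get
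$$\partial\log Z_\Gamma(0)=\sum_t\frac{\sinh\psi_t}{\cosh\psi_t+f(m_{t-1})\sinh\psi_t}.$$

We claim that all $\psi_t\ge0$. Given a finite path from $-m_*$ to $m_*$, put $\tilde m_0=-m_*$ and $\tilde m_{t+1}=\max\{m_{t+1},f(\tilde m_t)\}$. Join these points by product measures. Then $\tilde m_t\ge m_t$. The new step has zero action unless $m_{t+1}>f(\tilde m_t)\ge f(m_t)$. In that case its action is at most $I(\gamma_t)$, by data processing and the monotonicity of binary relative entropy. The new path ends in $[m_*,1]$, and from there $f$ leads to $m_*$ at no cost. Thus
$$V(-,+)\le\sum_{t:\,m_{t+1}>f(m_t)}I(\gamma_t).$$
Applying this to truncations of $\Gamma$ excludes any step with $m_{t+1}<f(m_t)$, which proves the claim. Not all $\psi_t$ vanish, since no orbit of $f$ leaves $-m_*$. Hence $\partial Z_\Gamma(0)>0$.

If the uniform bound failed, there would be $\varepsilon_n\to0$, $v_n\to0$ and instantons $\Gamma_n$ with $\partial Z_{\Gamma_n}(v_n)\le1/n$. By Lemma 2(b) and Montel's theorem, some instanton for $\varepsilon=0$ would then have $\partial Z_\Gamma(0)\le0$. This is a contradiction. ∎

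**Theorem 3.** There is $c>0$ such that, for all small $\varepsilon$ and all $\theta\in\Theta$, the game (16) has the following properties.

(a) There are policies $\pi_N$ with $\mathcal E_N(\pi_N)\to0$.

(b) Suppose that $\mathcal E_N(\pi_N)\to0$ and $\pi_N\to\pi$ along a subsequence. Then $\pi$ is deterministic and plays $b\ge c\varepsilon$ in at least one state. Moreover, each phase has stationary probability at least $0.01-o(1)$ under $\pi_N$.

Consequently, there is $\delta>0$ such that, for large $N$, no policy with $b\equiv0$ gives a symmetric $\delta$-Nash equilibrium. This includes every mean-field equilibrium policy.

*Proof.* Let $\mathcal J$ be a limit cost of any policy, with $q_\pm=0$ for a phase that is not a ground phase. Put $M_\pm(x)=q_\pm(\sigma)\nu^\sigma_{\mu^\pm}(x)$ and $M(x)=M_+(x)+M_-(x)\ge1/5$. These quantities depend on $\sigma$ only through $v$. Replacing a random action by its mean preserves $v$ and strictly lowers the cost. So every minimizer is deterministic, say $\sigma=(a_x,b_x)_{x=\pm1}$. For such policies,
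$$\mathcal J(\sigma)=\sum_{\pm,\,x}M_\pm(x)\big[(a_x+m_\pm)^2+b_x^2\big]+\frac{1-m_--(m_+-m_-)q_+}{\varepsilon}.$$

By Lemma 6, $M_\pm(x)$ and $q_+$ have bounded first and second derivatives in $v$. Each derivative taken through $v$ carries a factor $\varepsilon^2$. The Hessian of $\mathcal J$ is therefore a diagonal matrix with entries $2M(x)$, plus $O(\varepsilon^2)$. For small $\varepsilon$ the minimizer is unique, and Theorem 2(d) gives (a).

Let $\bar m_x=\sum_\pm M_\pm(x)m_\pm/M(x)$. Then
$$\frac{\partial\mathcal J}{\partial a_x}=2M(x)(a_x+\bar m_x)+O(\varepsilon),\qquad\frac{\partial\mathcal J}{\partial b_x}=2M(x)b_x-\varepsilon(m_+-m_-)\partial_xq_++O(\varepsilon^2).\tag{17}$$
Since $|\bar m_x|\le1/2$, the minimizer is interior. It satisfies $a_x=-\bar m_x+O(\varepsilon)$ and $b_x=O(\varepsilon)$.

Now let $\pi_N\to\pi$ be as in (b), and pass to any subsequence given by Theorem 1. Then $\pi$ minimizes the corresponding limit cost. Suppose that $q_-(\pi)\le0.01$. Then $M_-(x)/M(x)\le0.04$, so $\bar m_x\ge0.43$, and $a_x+b_x+\theta\le-0.3$ for both $x$. Lemma 5(c), applied to $\pi_N$, gives $q_+(\pi)=0$, which is a contradiction. The same argument excludes $q_+(\pi)\le0.01$.

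Both phases are thus present, and Lemma 6 gives
$$\partial q_+=q_+q_-(\partial\log Z_+-\partial\log Z_-)\ge c.$$
Summing the second equation of (17) over $x$ yields $\sum_xM(x)b_x\ge c\varepsilon$. This proves (b). The last assertion follows from (b) and the compactness of $\Pi$. ∎

**Remark 1.** Suppose that agents faced a lottery over the two phases and took its weights as given. The term $\partial_xq_+$ would then be absent from (17), and we would get $b_x=O(\varepsilon^2)$. So a random choice of phase does not account for Theorem 3. The factors $Z_k$ in (5) are needed.

## 7. Learning in the finite-agent game

In this section, we use the simulator model of Anahtarci et al. (2023). In one call, the learner chooses any $(x,a,\mu)$, possibly adaptively, and receives $c(x,a,\mu)$ and a sample from $p(\cdot|x,a,\mu)$. The learner knows $N$ and outputs a profile in $\Pi^N$.

A *regular linear family* consists of a known cost and transition probabilities $p_\theta=p_0+\sum_{j=1}^l\theta_jp_j$. The functions $p_0,\dots,p_l$ are known, $p_1,\dots,p_l$ are linearly independent, and $\theta$ is an unknown point of a known compact set $\Theta$. We require that Assumption 1 hold with $\mathsf A\times\Theta$ as the action space, and that every policy be regular for every $\theta$. The game (16) is such a family.

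**Theorem 4.**

(a) For every regular linear family there is $C$ with the following property. For $\delta,\alpha\in(0,1)$ and $N\ge N(\delta)$, a learner using $CN^2\delta^{-2}\log(2/\alpha)$ calls finds, with probability at least $1-\alpha$, a policy $\hat\pi$ with
$$\mathcal E_N(\hat\pi)\le\min_\pi\mathcal E_N(\pi)+\delta.$$

(b) Fix a small $\varepsilon$ in (16). There is $c>0$ such that, for large $N$, the following holds. Any learner that outputs a $10^{-3}$-Nash equilibrium with probability at least $2/3$ for every $\theta\in\Theta$ needs at least $cN^2$ calls. The output may be asymmetric and randomized.

By Theorem 3(a), the minimum in part (a) tends to zero in the game (16). Its sample complexity is therefore $\Theta(N^2)$ at every fixed accuracy $\delta\le10^{-3}$.

*Proof.* (a) Regard $\theta$ as an additional coordinate of the action. Theorem 1(b) and the compactness of $\Theta\times\Pi$ give a constant $C_1$ such that, for small $h$ and $N\ge N(h)$,
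$$|\theta-\theta'|\le h/N\quad\Longrightarrow\quad\sup_{\sigma,\pi}|J^N_\theta(\sigma,\pi)-J^N_{\theta'}(\sigma,\pi)|\le C_1h.$$

By linear independence, there are $l$ points $(y,x,a,\mu)$ at which the values of $p_1,\dots,p_l$ form an invertible matrix. Estimate $p_\theta$ at these points, solve for $\theta$, and take the nearest point $\hat\theta\in\Theta$. By Hoeffding's inequality, $CN^2h^{-2}\log(2/\alpha)$ calls give $|\hat\theta-\theta|\le h/N$ with probability at least $1-\alpha$.

Output a minimizer $\hat\pi$ of $\mathcal E_N$ in the model $\hat\theta$. In the true model, $\mathcal E_N(\hat\pi)\le\min\mathcal E_N+4C_1h$. It remains to take $h$ to be a small multiple of $\delta$.

(b) We first find a constant $K$ such that no profile $\boldsymbol\pi$ is a $10^{-3}$-Nash equilibrium for both $\theta=-K/N$ and $\theta=K/N$. Suppose that $W(\boldsymbol\pi,0)\ge1/2$. We show that $\boldsymbol\pi$ fails for $\theta=K/N$. If $W(\boldsymbol\pi,0)<1/2$, the same argument with signs reversed shows that it fails for $\theta=-K/N$.

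Put $\theta=K/N$ and $\theta'=\theta-4/(\varepsilon^2N)$. For large $K$, Lemma 5(b) gives $W(\boldsymbol\pi,\theta')\ge1-\varepsilon^2$. Couple the system $(\boldsymbol\pi,\theta')$, whose mean is $m'_t$, with the system at $\theta$ in which agent $i$ uses an arbitrary policy, whose mean is $m_t$.

If all agents other than $i$ are at least as high in the second system, then $m_t\ge m'_t-2/N$. Since $0\le f'\le2$, this gives $f(m_t)+\varepsilon^2\theta\ge f(m'_t)+\varepsilon^2\theta'$. The order is therefore preserved at all times. By Lemma 5(a), it follows that in stationarity
$$\mathbb P(m_t\le0)\le\mathbb P(m'_t\le2/N)\le C\varepsilon^2,\qquad\mathbb E|m_t-m_*|\le C\varepsilon^2,$$
with an absolute constant $C$. So, whatever policy agent $i$ uses, its cost is
$$\mathbb E\big[(a+m_*)^2+b^2\big]+\frac{1-m_*}{\varepsilon}+O(\varepsilon).$$

The constant action $(-m_*,0)$ makes the first term vanish. In a $10^{-3}$-Nash equilibrium, this term is thus at most $10^{-3}+C\varepsilon$. Each state has probability at least $1/5$, so
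$$(s_i(x)+m_*)^2\le10(10^{-3}+C\varepsilon)\qquad\text{for all }i,x.$$
For small $\varepsilon$, this implies $s_i(x)+\theta\le-1/4$. Lemma 5(c) then gives $W(\boldsymbol\pi,\theta)=o(1)$, which contradicts $W(\boldsymbol\pi,\theta)\ge W(\boldsymbol\pi,0)\ge1/2$.

The sets of acceptable outputs for $\theta=\pm K/N$ are therefore disjoint. A successful learner must produce output laws at total variation distance at least $1/3$. Each call returns a binary sample whose probabilities lie in $[1/5,4/5]$ and differ by $\varepsilon^2K/N$ in the two models. Its relative entropy is at most $7\varepsilon^4K^2/N^2$. The chain rule and Pinsker's inequality show that at least $cN^2$ calls are needed. ∎

## 8. Conclusion

This paper has identified the large-population limit of the average cost for finite-state games with hyperbolic population dynamics, without contraction or reversibility. With one ground phase, the mean-field game is the correct limit, provided that it is evaluated at that phase. With several, each agent also takes into account its effect on the time spent in each phase. Equilibria can force this second case, and learning them then requires knowing the dynamics to accuracy $1/N$.

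Our description of limits covers symmetric profiles and regular policies, and its converse assumes nondegeneracy. Asymmetric limits and periodic or chaotic population dynamics remain open. Theorem 4(a) bounds the number of samples and makes no claim about running time.

## Appendix

In this appendix, we collect the standard results used above.

**Lemma 7.** Let $n$ agents with empirical distribution $\mu$ move independently according to $P_\mu$. For a lattice step $\gamma$ from $\mu$,
$$(n+1)^{-d^2}e^{-nI(\gamma)}\le K(\gamma)\le e^{-nI(\gamma)}.$$
If the entries of $\gamma$ are bounded away from zero, then $K(\gamma)\ge cn^{-d(d-1)/2}e^{-nI(\gamma)}$. Moreover, $\mathbb P(|\xi|>s)\le Ce^{-cns^2}$.

If the marginals of any step are rounded coordinatewise, up or down, to lattice probability measures, then some lattice step with the rounded marginals lies within $2d^2/n$ of it.

*Proof.* $K(\gamma)$ is a product of $d$ multinomial probabilities. The three estimates follow from the method of types (Dembo and Zeitouni, 1998, Section 2.1), Stirling's formula and Hoeffding's inequality. For the last claim, round all entries down. Then distribute the missing units, of which there are at most $d^2$, among the deficient rows and columns. ∎

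**Lemma 8** (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). Let $R_{ij}>0$ for $i\ne j$ in a finite set. Let $\phi$ be a probability vector with $\sum_{i\ne k}\phi(i)R_{ik}=\phi(k)\sum_{j\ne k}R_{kj}$ for all $k$. Then $\phi(k)$ is proportional to the sum of $\prod_{(i,j)\in\mathcal T}R_{ij}$ over all trees $\mathcal T$ rooted at $k$.

**Lemma 9** (Bourgain et al., 1992; in this form, Grimmett, 2018, Section 4.5). Let $H$ be an increasing measurable subset of a finite-dimensional unit cube with Lebesgue measure. Let $\operatorname{Inf}_j$ be the probability that $1_H$ is not constant in coordinate $j$, given the other coordinates. If $0<\mathbb P(H)<1$, then, with an absolute constant $c>0$,
$$\sum_j\operatorname{Inf}_j\ge c\,\mathbb P(H)(1-\mathbb P(H))\log\frac1{2\max_j\operatorname{Inf}_j}.$$

## References

- G. Akbaş, N. Saldi, B. Anahtarci and C. D. Kariksiz. Entropy-regularized mean-field games with average-reward criterion: span-seminorm contractions and model-free learning. arXiv:2610.15871, 2026.
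- N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory* 92, 2000.
- B. Anahtarci, C. D. Kariksiz and N. Saldi. Learning mean-field games with discounted and average costs. *J. Mach. Learn. Res.* 24, 2023. arXiv:1912.13309.
- A. Arapostathis, A. Biswas and J. Carroll. On solutions of mean field games with ergodic cost. *J. Math. Pures Appl.* 107, 2017.
- A. Biswas. Mean field games with ergodic cost for discrete time Markov processes. arXiv:1510.08968, 2015.
- V. S. Borkar and R. Sundaresan. Asymptotics of the invariant measure in mean field models with jumps. *Stochastic Systems* 2, 2012.
- F. Bouchet and J. Reygner. Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17, 2016.
- J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. *Israel J. Math.* 77, 1992.
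- P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. *NoDEA* 27, 2020.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- E. Feleqi. The derivation of ergodic mean field game equations for several populations of players. *Dyn. Games Appl.* 3, 2013.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
- D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econom. Theory* 79, 1998.
- E. J. Green. Noncooperative price taking in large dynamic markets. *J. Econom. Theory* 22, 1980.
- G. Grimmett. *Probability on Graphs*, 2nd ed. Cambridge University Press, 2018.
- X. Guo, A. Hu, R. Xu and J. Zhang. Learning mean-field games. *NeurIPS*, 2019.
- M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.
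- M. Kandori, G. J. Mailath and R. Rob. Learning, mutation, and long run equilibria in games. *Econometrica* 61, 1993.
- D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30, 2020.
- C. Landim and I. Seo. Metastability of nonreversible random walks in a potential field and the Eyring–Kramers transition rate formula. *Comm. Pure Appl. Math.* 71, 2018.
- J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.
- M. Mézard, G. Parisi and M. A. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.
- N. Saldi. Discrete-time average-cost mean-field games on Polish spaces. *Turkish J. Math.* 44, 2020.
- N. Saldi, T. Başar and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 2018.
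- V. N. Smelyanskiy, M. I. Dykman, H. Rabitz and B. E. Vugmeister. Fluctuations, escape, and nucleation in driven systems: logarithmic susceptibility. *Phys. Rev. Lett.* 79, 1997.
- L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.
- K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.
- P. Więcek. Discrete-time ergodic mean-field games with average reward on compact spaces. *Dyn. Games Appl.* 10, 2020.
- B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
- H. P. Young. The evolution of conventions. *Econometrica* 61, 1993.
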